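\documentclass[10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The Dynamic Time Warping Mean is unique for almost every Sample and stable for most}
\author{Claude}
\date{Autonomous unpublished manuscript}
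\maketitle

\begin{abstract}
A sample of time series can have several means under dynamic time warping. Brill et al.\ put forward the hypothesis that this happens only on a set of measure zero. We prove the hypothesis for all dimensions, all positive weights, and all constraints on the length of the mean. The exceptional set is covered by at least exponentially many quadrics, so measure zero alone says little about data of finite precision. Our main result shows that the set is also thin. If a sample with $M$ elements in $\R^d$ has independent entries with bounded densities, then with high probability the mean is unique, and is a fixed linear function of the data, on a whole ball of radius $(Md)^{-O(\log M)}$ around the sample. The radius is inverse polynomial if the number of time series or the length of the mean is bounded. Consequently, polylogarithmically many random bits per entry make the mean of any sample unique with high probability. The proof establishes an isolation lemma for the quadratic forms that arise from warping.
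\end{abstract}

\section{Introduction}

\subsection{Time series averaging}

Dynamic time warping (DTW) compares two time series after stretching their time axes in the most favorable way \cite{Sakoe1978}. A mean of a sample is a time series that minimizes the sum of squared DTW distances to the sample. Means serve as centroids in clustering and as prototypes in classification \cite{Petitjean2011,Schultz2018}. They always exist \cite{Jain2016}, can be computed in exponential time \cite{Brill2019}, and are NP-hard to compute \cite{Bulteau2020}. Three versions are in use: the length of the mean is free \cite{Brill2019}, fixed \cite{Petitjean2011}, or bounded from above \cite{Buchin2021}.

\subsection{The problem of multiple means}

Means need not be unique. The sample consisting of $(0,1,0)$ and $(0,-1,0)$ has the two means
\[
(0,\tfrac12,-\tfrac12,0) \qquad\text{and}\qquad (0,-\tfrac12,\tfrac12,0).
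\]
They disagree about whether the peak comes before the valley. For such a sample, a conclusion drawn from the shape of the mean reflects how a tie was broken.

Jain and Schultz \cite{Jain2017} proved that the optimal warping path between two time series is unique almost everywhere. Brill et al.\ \cite{Brill2019} computed exact means on benchmark data and found them to be mostly unique, with the notable exception of a data set containing plateaus. From these two findings they formed the hypothesis that the (condensed) mean is unique almost everywhere. The theorem of Jain and Schultz does not settle this. A mean is not an independent input, since it depends on the sample, and competing means may have different lengths.

\subsection{Finite precision}

Recorded time series are rounded, and a set of measure zero may contain every point of a grid. Moreover, ties between warping paths occur on exponentially many quadrics, as Jain and Schultz point out \cite{Jain2017}. Uniqueness almost everywhere therefore leaves open that every sample is exponentially close to one with several means. In that case the shape of the mean could depend on digits that no measurement provides. For the mean to be a well-posed statistic, a typical sample must keep its distance from the exceptional set.

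\subsection{Contributions}

Consider samples of $N\ge2$ time series with $M$ elements from $\R^d$ in total. Theorem \ref{thm:ae} confirms the hypothesis of Brill et al.\ in all three versions of the problem:
\begin{quote}\em
Almost every sample has exactly one mean.
\end{quote}
The main result is Theorem \ref{thm:stable}, which concerns means of free or bounded length:
\begin{quote}\em
With high probability, a random sample has distance at least $(Md)^{-O(\log M)}$ from every sample with several means, and within this distance the mean is a $1$-Lipschitz function of the data.
\end{quote}
The random model covers arbitrary bounded samples disturbed by independent uniform noise. The exponent is a constant if $N/d$ or the length of the mean is bounded. We are not aware of an earlier generic uniqueness or stability theorem for DTW means.

\section{Background}

This section fixes the notation and expresses the mean problem as a minimum of quadratic forms.

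\subsection{Time Series and Means}

Let $\cF=\R^d$ and $[n]=\{1,\dots,n\}$. Time series of length $n$ are the elements of $\cF^n$. A \emph{warping path} $p\in\cP_{m,n}$ leads from $(1,1)$ to $(m,n)$ by steps $(1,0)$, $(0,1)$ and $(1,1)$. For $x\in\cF^m$ and $z\in\cF^n$, put
\[
C_p(x,z)=\sum_{(i,j)\in p}\norm{x_i-z_j}^2,\qquad \delta(x,z)^2=\min_{p\in\cP_{m,n}}C_p(x,z).
\]
A path attaining the minimum is \emph{optimal}.

Throughout, we fix $N\ge2$, lengths $m_1,\dots,m_N$ with sum $M$, and weights $w_1,\dots,w_N>0$. A \emph{sample} is a tuple $X=(x^{(1)},\dots,x^{(N)})$ with $x^{(k)}\in\cF^{m_k}$. A \emph{position} of series $k$ is a pair $a=(k,i)$ with $i\in[m_k]$, and we write $x_a=x^{(k)}_i$ and $w_a=w_k$. We identify $X$ with the $M\times d$ matrix with rows $x_a$. For vectors and matrices, $\norm{\cdot}$ and $\norm{\cdot}_\infty$ are the Euclidean norm and the maximum norm of the list of entries. The \emph{Fr\'echet function} of $X$ is
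\[
F_X(z)=\sum_{k=1}^N w_k\,\delta(x^{(k)},z)^2 .
\]
For a non-empty set $\Lambda\subseteq\N$, a \emph{$\Lambda$-mean} minimizes $F_X$ among the time series with length in $\Lambda$. A \emph{mean} is an $\N$-mean.

\subsection{Configurations}

As in \cite{Schultz2018}, a \emph{configuration} of length $n$ is a tuple $c=(p^{(1)},\dots,p^{(N)})$ with $p^{(k)}\in\cP_{m_k,n}$. It is determined by its sequence of \emph{blocks}
\[
S_j=\{(k,i):(i,j)\in p^{(k)}\},\qquad j\in[n].
\]
Each block meets each series in a non-empty interval of positions. For each position $a$, the set $J_a=\{j:a\in S_j\}$ is a non-empty interval. Put
\[
F_c(X,z)=\sum_{j=1}^n\sum_{a\in S_j}w_a\norm{x_a-z_j}^2 .
\]
Then $F_X(z)$ is the minimum of $F_c(X,z)$ over the configurations with the same length as $z$. Those attaining it are \emph{optimal at $z$}.

The \emph{centroid} $z_c(X)$ is the time series whose $j$-th element $z_{c,j}(X)$ is the weighted average of the $x_a$ with $a\in S_j$. The \emph{cost} of $c$ is $Q_c(X)=F_c(X,z_c(X))$. It is a quadratic form in $X$. With $w(S)=\sum_{a\in S}w_a$ we have
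\begin{equation}\label{eq:split}
F_c(X,z)=Q_c(X)+\sum_{j=1}^n w(S_j)\,\norm{z_j-z_{c,j}(X)}^2 .
\end{equation}
Hence the $\Lambda$-means are precisely the centroids of the cheapest configurations with length in $\Lambda$.

\section{Results}

We state the qualitative result first and the quantitative result second, and then discuss both. The theorems are proved in the appendix.

\begin{theorem}\label{thm:ae}
Every sample $X$ outside a set of Lebesgue measure zero has the following properties.
\begin{enumerate}[(a)]
\itemsep0em
\item Different configurations, of equal or different lengths, have different costs.
\item For every non-empty $\Lambda\subseteq\N$, there is exactly one $\Lambda$-mean.
\item For every $n$, each local minimizer of $F_X$ on $\cF^n$ has exactly one optimal warping path to each time series of the sample.
\end{enumerate}
\end{theorem}

A time series is condensed if no two consecutive elements are equal. Condensing does not increase $F_X$ \cite[Prop.~1]{Brill2019}, so a unique mean is condensed. Thus part (b) contains the hypothesis of Brill et al.

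\medskip

The next theorem uses the bounded-density model of smoothed analysis \cite{Beier2006}.

\begin{theorem}\label{thm:stable}
There is an absolute constant $\Gamma$ with the following property. Let all weights be $1$, let $n\in[M]$, and let $0<\eps<1$. Suppose that the $Md$ entries of $X$ are independent, take values in $[0,1]$, and have densities bounded by $\phi$. Put
\[
\kappa=\min\bigl\{\log_2(2n),\ \lceil N/d\,\rceil\bigr\},\qquad r=\Bigl(\frac{\eps}{\phi Md}\Bigr)^{\Gamma\kappa}.
\]
With probability at least $1-\eps$, there is a configuration $c$ such that the following holds for all samples $Y$ with $\norm{Y-X}_\infty\le r$.
\begin{enumerate}[(a)]
\itemsep0em
\item The centroid $z_c(Y)$ is the only $[n]$-mean of $Y$.
\item If $z$ has length at most $n$ and $F_Y(z)\le F_Y(z_c(Y))+r$, then $z$ has the same length as $z_c(Y)$, and
\[
N\,\norm{z-z_c(Y)}^2\le F_Y(z)-F_Y(z_c(Y)).
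\]
\end{enumerate}
For $n=M$, both statements hold without any restriction on the length.
\end{theorem}

Each element of $z_c(Y)$ is an average of a fixed set of elements of $Y$. So on the ball of radius $r$ the mean has constant length, is linear in the data, and is $1$-Lipschitz in the maximum norm. Part (b) adds that every nearly optimal time series is close to the mean.

Uniformly distributed entries give a geometric statement.

\begin{corollary}\label{cor:volume}
Let all weights be $1$ and let $0<\eps<1$. The points of $[0,1]^{M\times d}$ within maximum-norm distance $(\eps/(Md))^{\Gamma\log_2(2M)}$ of a sample with several means form a set of volume at most $\eps$.
\end{corollary}

The theorem also applies to rounded data.

\begin{corollary}\label{cor:bits}
Let all weights be $1$, let $X_0\in[0,\frac12]^{M\times d}$ be arbitrary, and let $0<\sigma\le\frac12$ and $0<\eps<1$. Add to each entry of $X_0$ an independent uniform element of $\{\sigma i2^{-b}:0\le i<2^b\}$. If
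\[
b\ge\Gamma\,\log_2(2M)\,\log_2\frac{Md}{\sigma\eps},
\]
then the resulting sample has exactly one mean with probability at least $1-\eps$.
\end{corollary}

To see this, generate the noise by rounding down uniform variables on $[0,\sigma)$, and apply Theorem \ref{thm:stable} with $\phi=1/\sigma$ and $n=M$. Rounding moves each entry by at most $2^{-b}\le r$.

\subsection{Discussion}

\subsubsection{Clustering}

In k-means clustering under DTW, a partition of the sample is scored by summing the minimal values of the Fr\'echet functions of its clusters. For almost every sample, different partitions have different scores. Indeed, by Theorem \ref{thm:ae} a score is almost everywhere a sum of costs $Q_c$, one for each cluster with at least two members. Such a sum contains the term $\langle x^{(k)}_1,x^{(l)}_1\rangle$ with $k\ne l$ exactly when $k$ and $l$ belong to the same cluster. Sums from different partitions are therefore different polynomials, and there are countably many of them.

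Thus, for almost every sample and each number of clusters, the optimal partition is unique, and so is the centroid of each cluster with at least two members.

\subsubsection{Isolation of Quadratic Forms}

Theorem \ref{thm:stable} rests on a lower bound for the gap between the two smallest relevant costs $Q_c(X)$. For linear forms with coefficients in $\{0,1\}$, the isolation lemma gives an inverse polynomial gap, however many forms there are \cite{Beier2006,Mulmuley1987}. Nothing similar holds for arbitrary quadratic forms. For example, consider the forms $(\lambda\tran x)^2$ with $\lambda\in\{-1,0,1\}^M$. By the pigeonhole principle, at every $x\in[0,1]^M$ some non-zero form exceeds the zero form by at most $M^2/(2^M-1)^2$. So the proof has to use the structure of warping. It has three parts.
\begin{enumerate}
\itemsep0em
\item At a typical sample, all nearly cheapest forms have nearly the same gradient (Lemma \ref{lem:gradient}).
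\item For two given forms, the probability of this is exponentially small in a robust version of the rank of their difference (Lemma \ref{lem:small}).
\item If this rank is $\rho$, then one configuration arises from the other by cutting and reassembling $O(\rho)$ pieces (Lemma \ref{lem:structure}). As a result, few nearly cheapest configurations lie within small rank of each other (Lemma \ref{lem:count}).
\end{enumerate}
We reveal the digits of the sample in rounds. Each round halves the largest rank between two surviving configurations, until only one is left.

\subsubsection{Related Work}

Jain and Schultz \cite{Jain2017} introduced the description of warping ties by zero sets of quadratic forms, which Theorem \ref{thm:ae} follows. In their setting the path can be read off directly from the form. Here the mean has been eliminated, and the configuration has to be reconstructed. Almost-everywhere uniqueness of sample means is known on complete Riemannian manifolds \cite{Arnaudon2014}, a setting that does not include DTW.

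The closest quantitative result is due to Br\"uning et al.\ \cite{Bruning2024}. To bound the number of iterations of the DBA heuristic, they separate the centroids of different configurations under Gaussian noise, with an exponent proportional to $N/d$. They do not separate the costs. We use their count of the possible blocks for the term $\lceil N/d\,\rceil$ in $\kappa$.

Several other ideas are borrowed. Deleting redundant elements of a mean is from \cite{Brill2019,Jain2016}. Weighing the size of a union bound against a rank is familiar from local search \cite{Etscheid2017}. Isolation in logarithmically many rounds was used for perfect matchings in \cite{Fenner2016}. Lemma \ref{lem:rigid} adapts the observation of \cite{Arthur2011} that a centroid which hardly moves is determined by the points it gains and loses.

\subsubsection{Comments}

\begin{remark}\em
The proof gives $\Gamma=10^5$. We have not optimized this value, and Theorem \ref{thm:stable} should be read as an asymptotic statement. A direct union bound would lose a factor equal to the number of pairs of configurations, which in general is at least exponential in $M$.
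\end{remark}

\begin{remark}\em
Unequal weights and means of exactly prescribed length are covered by Theorem \ref{thm:ae} but not by Theorem \ref{thm:stable}.
\end{remark}

\section{Conclusion}

The DTW mean is unique for almost every sample. With high probability it is also stable at a quasi-polynomial scale, so that uniqueness survives rounding to polylogarithmically many bits. Together with existence \cite{Jain2016}, this makes the mean problem well-posed for typical data. It remains open whether $\kappa$ in Theorem \ref{thm:stable} can be replaced by a constant when both $N/d$ and $n$ grow.

\appendix
\section{Proofs}

Section \ref{app:ae} proves Theorem \ref{thm:ae}. Sections \ref{app:prelim}--\ref{app:prob} develop the tools for Theorem \ref{thm:stable}, and Section \ref{app:stable} combines them.

\subsection{Proof of Theorem \ref{thm:ae}}\label{app:ae}

For a set $S$ of positions, let $w_S\in\R^M$ have entry $w_a$ for $a\in S$ and $0$ elsewhere. Expanding the squares gives
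\begin{equation}\label{eq:matrix}
Q_c(X)=\operatorname{tr}(X\tran A_cX),\qquad
A_c=\sum_j\Bigl(\operatorname{diag}(w_{S_j})-\frac{w_{S_j}w_{S_j}\tran}{w(S_j)}\Bigr).
\end{equation}

\begin{lemma}\label{lem:reconstruct}
The symmetric matrix $A_c$ determines the configuration $c$, including its length.
\end{lemma}

\begin{proof}
Write $a\sim b$ if $J_a\cap J_b\neq\emptyset$. All off-diagonal contributions in \eqref{eq:matrix} have the same sign. So for $a\ne b$ we have $a\sim b$ if and only if $(A_c)_{ab}\neq0$.

Call a block \emph{wide} if it contains two consecutive positions $a,a'$ of one series, and \emph{narrow} otherwise. Since warping paths are monotone, consecutive positions $a\sim a'$ satisfy $J_a\cap J_{a'}=\{j\}$ for a single $j$. In particular, a wide block occurs only once in $c$. Three pairwise intersecting intervals have a common point, and therefore
\[
S_j=\{b: b\sim a\text{ and }b\sim a'\}.
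\]
Thus $A_c$ determines all wide blocks.

Subtract their contributions from $A_c$. A narrow block has one position in each series, and hence weight $W=\sum_kw_k$. The remaining diagonal entry at $a$ is $\nu_aw_a(1-w_a/W)$, where $\nu_a$ counts the narrow blocks containing $a$, with multiplicity. Since $N\ge2$, this determines $\nu_a$. List the positions of series $k$ in increasing order, repeating each position $a$ exactly $\nu_a$ times. The $t$-th entry of this list is the position of series $k$ in the $t$-th narrow block.

We now know all blocks and their multiplicities. Their order is forced, because the first and the last position of $S_j$ in each series are non-decreasing in $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
For $c\ne c'$, the polynomial $Q_c-Q_{c'}$ is non-zero by Lemma \ref{lem:reconstruct}, so its zero set has measure zero. Discard these countably many sets, as well as the samples in which two positions carry equal elements. This gives (a).

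For each remaining sample, each of the finitely many possible blocks contributes a positive amount to the cost. So only finitely many configurations have cost below any given bound. Hence there is a cheapest configuration with length in $\Lambda$. It is unique by (a), which proves (b).

Let $z$ be a local minimizer of $F_X$ on $\cF^n$, and let $c$ be optimal at $z$. We have $F_X\le F_c(X,\cdot)$ with equality at $z$, so $z$ is a local minimizer of $F_c(X,\cdot)$. By \eqref{eq:split}, $z=z_c(X)$ and $Q_c(X)=F_X(z)$. By (a), only one configuration has this cost. This proves (c).
\end{proof}

\subsection{Preliminaries for Theorem \ref{thm:stable}}\label{app:prelim}

From now on, all weights are $1$, and $n$, $\eps$, $\phi$, $X$ are as in Theorem \ref{thm:stable}. Note that $\phi\ge1$. We express all estimates in powers of the integer
\[
K=\lceil 100\,\phi Md/\eps\rceil .
\]
The indicator vector of a set $S$ is denoted by $\one_S$.

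A position $a$ is \emph{private} in a configuration if $|J_a|=1$, and \emph{shared} otherwise. A \emph{corner} of a warping path is a point between a step $(1,0)$ and a step $(0,1)$, in either order.

\begin{definition}
A configuration is \emph{reduced} if its paths have no corners and every block contains a private position.
\end{definition}

A reduced configuration has length at most $M$, and its blocks are pairwise different. The absence of corners means the following:
\begin{equation}\label{eq:alone}
\text{A shared position is the only position of its series in every block that contains it.}
\end{equation}

Two operations simplify a pair $(c,z)$; compare \cite{Brill2019,Jain2016}. First, a corner can be removed from its path. This does not increase $F_c(Y,z)$. Second, suppose that there are no corners and that $S_j$ has no private position. By \eqref{eq:alone}, $S_j$ has one position in each series, and this position also lies in an adjacent block. Deleting $S_j$ and $z_j$ therefore leaves a configuration. The value $F_c(Y,z)$ drops by
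\begin{equation}\label{eq:saving}
\sum_{a\in S_j}\norm{y_a-z_j}^2\ \ge\ \tfrac12\min_{a\ne b}\norm{y_a-y_b}^2 .
\end{equation}
Repeating the two operations leads to a reduced configuration.

Let $\cR$ be the finite set of reduced configurations of length at most $n$, and put
\[
V(Y)=\min_{c\in\cR}Q_c(Y),\qquad \cO(Y,\eta)=\{c\in\cR:Q_c(Y)\le V(Y)+\eta\}.
\]
The two operations show that
\begin{equation}\label{eq:lower}
F_c(Y,z)\ge V(Y)
\end{equation}
for every configuration $c$ of length at most $n$, reduced or not. So $V(Y)$ is the value of $F_Y$ at an $[n]$-mean. If $n=M$, then \eqref{eq:lower} holds for configurations of any length.

Each summand in \eqref{eq:matrix} is now an orthogonal projection, and row $a$ of $A_cY$ is $\sum_{j\in J_a}(y_a-z_{c,j}(Y))$. For $c\in\cR$ this gives
\begin{equation}\label{eq:bounds}
0\preceq A_c\preceq MI,\qquad \norm{A_cY}_\infty\le2M\norm{Y}_\infty .
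\end{equation}
If $\norm{Y-X}_\infty\le\tau\le1$, it follows that
\begin{equation}\label{eq:lip}
|Q_c(Y)-Q_c(X)|=|\langle Y-X,\,A_c(Y+X)\rangle|\le6M^2d\,\tau\le K^2\tau/4 .
\end{equation}

\begin{definition}
The \emph{robust rank} of an $M\times M$ matrix is the largest $s$ for which it has an $s\times s$ minor of absolute value at least $M^{-2s}$. It is $0$ if there is no such minor. We write $\rho(c,c')$ for the robust rank of $A_{c'}-A_c$.
\end{definition}

\subsection{Configurations within Small Rank}\label{app:structure}

In this section $c$ and $c'$ are reduced configurations, $\Delta=A_{c'}-A_c$, and $\rho=\rho(c,c')$. A block of either configuration is \emph{switched} if one of its private positions is shared in the other configuration.

\begin{lemma}\label{lem:switched}
Each of $c$ and $c'$ has at most $3\rho$ switched blocks.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider $c$. Suppose it has $f\ge1$ switched blocks. In each of them, choose a private position that is shared in $c'$. Some $\lfloor N/2\rfloor$ series contain at least $f\lfloor N/2\rfloor/N\ge f/3$ of the chosen positions. Let $P$ be the set of chosen positions in these series, and let $v\in\R^M$ be supported on $P$.

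In $c$, the positions of $P$ are private and lie in different blocks. Thus $v\tran A_cv\le(1-1/M)\norm v^2$.

A block $S'$ of $c'$ contains at most one position of $P$ from each series, by \eqref{eq:alone}. So $|S'\cap P|\le N/2\le|S'|/2$, and the Cauchy--Schwarz inequality gives
\[
\sum_{a\in S'}v_a^2-\frac1{|S'|}\Bigl(\sum_{a\in S'}v_a\Bigr)^2\ge\frac12\sum_{a\in S'}v_a^2 .
\]
Every position of $P$ lies in at least two blocks of $c'$. Hence $v\tran A_{c'}v\ge\norm v^2$.

The principal submatrix of $\Delta$ on $P$ therefore has all eigenvalues at least $1/M$. Its determinant is at least $M^{-|P|}$, so $\rho\ge|P|\ge f/3$.
\end{proof}

A \emph{run} is a sequence of consecutive blocks. A run $S'_i,\dots,S'_{i+l}$ of $c'$ is a \emph{translate} of the run $S_j,\dots,S_{j+l}$ of $c$ if there is a single vector $u$ such that
\[
|S'_{i+t}|=|S_{j+t}|\quad\text{and}\quad\one_{S'_{i+t}}=\one_{S_{j+t}}+u\qquad(0\le t\le l).
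\]

\begin{lemma}\label{lem:structure}
The blocks of $c'$ can be divided into at most $30\rho+1$ runs, each of which is a single block or a translate of a run of $c$. If $\rho=0$, then $c'=c$.
\end{lemma}

\begin{proof}
We use the following fact twice.
\begin{itemize}
\item[$(*)$] Suppose that a family of vectors spans a space of dimension at most $\rho$, and that each coordinate is non-zero in at most $s$ members. Then at most $s\rho$ members are non-zero.
\end{itemize}
Indeed, the projection of the span onto some set of at most $\rho$ coordinates is injective, and every non-zero member is non-zero in one of them.

Let $D$ be the set of positions that are private in both configurations. If $a\in D$ lies in block $S$ of $c$ and in block $S'$ of $c'$, then row $a$ of $\Delta$ is
\begin{equation}\label{eq:row}
h_a=\one_S/|S|-\one_{S'}/|S'| .
\end{equation}
This row becomes integral after multiplication by $|S||S'|\le M^2$. So a non-zero $s\times s$ minor formed from such rows has absolute value at least $M^{-2s}$. Hence the space $H$ spanned by the $h_a$ with $a\in D$ has dimension at most $\rho$.

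\medskip\noindent
\emph{Step 1: Most blocks have partners.}
A block of $c$ and a block of $c'$ are \emph{partners} if they have the same size and the same set of private positions, each in its own configuration. A block has at most one partner. We show that at most $8\rho$ blocks of each configuration have none.

Form a bipartite multigraph whose two sides are the blocks of $c$ and the blocks of $c'$ that meet $D$. Each $a\in D$ is an edge between its two blocks. For a vertex $S$, put $f_S=\one_{S\cap D}/|S|$. The restriction of $h_a$ to $D$ is $f_S-f_{S'}$. Different components give vectors with disjoint supports, so the dimensions of their spans add up to at most $\rho$.

Consider a component with $\alpha$ and $\beta$ vertices on the two sides. Its span contains the difference of any two of its vectors $f_S$. The vectors of one side have disjoint non-empty supports. So the dimension is at least $\max\{\alpha,\beta\}-1$. If $\alpha=\beta=1$, then the dimension is $1$ unless the two blocks have equal size, in which case we call the component \emph{trivial}. Every non-trivial component thus has dimension at least $\max\{\alpha,\beta\}/2$. Consequently, at most $2\rho$ blocks of each configuration lie in non-trivial components.

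A block that is not switched meets $D$. Two such blocks that form a trivial component are partners. Therefore a block without a partner is switched, or lies in a non-trivial component, or forms a trivial component with a switched block. By Lemma \ref{lem:switched}, each configuration has at most $3\rho+2\rho+3\rho=8\rho$ such blocks.

\medskip\noindent
\emph{Step 2: Most partners keep their successors.}
Number the pairs of partners $(T_1,T'_1),\dots,(T_L,T'_L)$ in the order in which the $T_j$ occur in $c$. Let $\pi(j)$ be the place of $T'_j$ among $T'_1,\dots,T'_L$ in the order of $c'$. By \eqref{eq:row}, the vectors $u_j=\one_{T'_j}-\one_{T_j}$ lie in $H$. For each $l$, choose a private position $(k,i)$ of $T_l$, and put $P_l=\{(k,i'):i'\le i\}$. We claim that
\begin{equation}\label{eq:inversion}
|T_j\cap P_l|-|T'_j\cap P_l|=\one\{j\le l\}-\one\{\pi(j)\le\pi(l)\}\qquad(j,l\in[L]).
\end{equation}

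Suppose first that $T_j$ has a private position in series $k$. This includes the case $j=l$. By \eqref{eq:alone}, all positions of $T_j$ and of $T'_j$ in series $k$ are private. So they coincide, and the left side is zero. For $j\neq l$, the order of the pairs $j$ and $l$ in either configuration is the order of their private positions in series $k$. So the right side is zero too.

Otherwise, each of $T_j$ and $T'_j$ has exactly one position in series $k$, again by \eqref{eq:alone}. Since $(k,i)$ is private, the position of $T_j$ lies in $P_l$ if and only if $j<l$. Likewise, the position of $T'_j$ lies in $P_l$ if and only if $\pi(j)<\pi(l)$. This proves \eqref{eq:inversion}.

Let $Z$ and $Z_\pi$ be the $L\times L$ matrices with entries $\one\{j\le l\}$ and $\one\{\pi(j)\le\pi(l)\}$. The left side of \eqref{eq:inversion} equals $-u_j\tran\one_{P_l}$, so $Z-Z_\pi$ has rank at most $\rho$. The inverses are $Z^{-1}=I-\Theta$ and $Z_\pi^{-1}=I-\Theta_\pi$, where $\Theta$ and $\Theta_\pi$ have entries $\one\{l=j+1\}$ and $\one\{\pi(l)=\pi(j)+1\}$. Hence
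\[
\Theta-\Theta_\pi=Z_\pi^{-1}(Z-Z_\pi)Z^{-1}
\]
has rank at most $\rho$. Each of its columns has at most two non-zero entries. By $(*)$ it has at most $2\rho$ non-zero rows. So there are at most $2\rho$ pairs $(j,l)$ with $\pi(l)=\pi(j)+1$ and $l\ne j+1$.

\medskip\noindent
\emph{Step 3: Cutting.}
Cut $c'$ on both sides of each block without a partner. This makes at most $16\rho$ cuts. Every uncut gap lies between blocks $T'_j$ and $T'_l$ with $\pi(l)=\pi(j)+1$. Cut it if $l\neq j+1$, which happens at most $2\rho$ times. Also cut it if $l=j+1$ and a block without a partner lies between $T_j$ and $T_{j+1}$ in $c$, which happens at most $8\rho$ times.

To each gap that is still uncut, assign the vector
\[
u_{j+1}-u_j=(\one_{T'_{j+1}}-\one_{T'_j})-(\one_{T_{j+1}}-\one_{T_j})\in H .
\]
In each configuration, the blocks containing a given position are consecutive. So each coordinate is non-zero in at most four of these vectors. By $(*)$, at most $4\rho$ of them are non-zero. Cut these gaps as well.

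We have made at most $30\rho$ cuts. In each resulting run with at least two blocks, the partners form a run of $c$, and $u_j$ is constant. So the run is a translate. Finally, if $\rho=0$, then all blocks have partners, $\pi$ is the identity, and all $u_j$ vanish. Hence $c'=c$.
\end{proof}

\subsection{Counting Nearly Cheapest Configurations}\label{app:count}

Call $X$ \emph{separated} if $\norm{\lambda\tran X}\ge K^{-11}$ for every non-zero vector of the form
\[
\lambda=\alpha(\one_{I_1}-\one_{I_2})+\beta(\one_{I_3}-\one_{I_4}).
\]
Here $\alpha,\beta\in[-M,M]$ are integers, and each of $I_1,\dots,I_4$ is a non-empty interval of positions in some series. In particular, a separated sample satisfies $\norm{x_a-x_b}\ge K^{-11}$ for $a\ne b$. There are at most $9M^{10}$ such vectors. Each is integral, so it violates the inequality with probability at most $2\phi K^{-11}$. Thus
\begin{equation}\label{eq:separated}
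\Pr[X\text{ is not separated}]\le1/K .
\end{equation}
In this section $X\in[0,1]^{M\times d}$ is a fixed separated sample, and $\cG=\cO(X,K^{-26})$.

\begin{lemma}\label{lem:rigid}
Let $c,c'\in\cG$ have the same length, with blocks $S_j$ and $S'_j$. If $|S_j|=|S'_j|$ for all $j$ and $\norm{z_c(X)-z_{c'}(X)}_\infty\le K^{-14}$, then $c=c'$.
\end{lemma}

\begin{proof}
Put $z=z_c(X)$. By \eqref{eq:split},
\[
F_c(X,z)+F_{c'}(X,z)\le2V(X)+2K^{-26}+M^2dK^{-28}\le2V(X)+3K^{-26}.
\]
Fix a series $k$, and exchange the $k$-th paths of $c$ and $c'$. This turns $c$ into a configuration $\tilde c$, and $c'$ into a configuration $\tilde c'$. The sum on the left does not change. Applying \eqref{eq:lower} first to $\tilde c'$ and then to $\tilde c$, we obtain
\[
F_{\tilde c}(X,z)\le V(X)+3K^{-26}\le Q_{\tilde c}(X)+3K^{-26}.
\]
Fix $j$, and let $\tilde S_j$ be the $j$-th block of $\tilde c$. By \eqref{eq:split}, the vector $v_k=|\tilde S_j|\,(z_{\tilde c,j}(X)-z_j)$ satisfies $\norm{v_k}\le\sqrt{3M}\,K^{-13}$. Let $I_k$ and $I'_k$ be the intervals of series $k$ in $S_j$ and $S'_j$. Since $\sum_{a\in S_j}(x_a-z_j)=0$, we have
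\[
v_k=\lambda_k\tran X-\alpha_kz_j,\qquad\text{where }\lambda_k=\one_{I'_k}-\one_{I_k}\text{ and }\alpha_k=|I'_k|-|I_k| .
\]
These statements hold for every $k$.

Suppose that $\lambda_k\neq0$ for some $k$. If $\alpha_k=0$, the bound on $v_k$ contradicts separation. Otherwise, since $|S_j|=|S'_j|$, there is an $l\ne k$ with $\alpha_l\ne0$. Then $\lambda=\alpha_l\lambda_k-\alpha_k\lambda_l$ is non-zero, and
\[
\norm{\lambda\tran X}=\norm{\alpha_lv_k-\alpha_kv_l}\le2M\sqrt{3M}\,K^{-13}<K^{-11}.
\]
This also contradicts separation. Hence $S_j=S'_j$ for all $j$.
\end{proof}

\begin{lemma}\label{lem:count}
We have $|\cG|\le K^{17dn}$. For every $c\in\cR$ and every real $R\ge1$, at most $K^{527dR}$ configurations $c'\in\cG$ satisfy $\rho(c,c')\le R$.
\end{lemma}

\begin{proof}
Suppose that $c'\in\cG$ is divided into runs, each a single block or a translate of a run of $c$. We encode each run by a symbol. The symbol of a single block consists of its size and the average of its elements. The symbol of a translate consists of the first index and the length of the run of $c$, and the vector $u\tran X\in[-M,M]^d$. In both cases the vector is rounded down entrywise to multiples of $K^{-14}$. Including a blank for padding, the number of symbols is at most
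\[
(M+M^2)(2MK^{14}+1)^d+1\le K^{17d}.
\]

In a translate, the block corresponding to $S_j$ has size $|S_j|$ and average $z_{c,j}(X)+u\tran X/|S_j|$. So two configurations with the same sequence of symbols have the same length and the same block sizes, and their centroids differ by at most $K^{-14}$ in each entry. By Lemma \ref{lem:rigid} they are equal.

Hence at most $K^{17ds}$ members of $\cG$ can be divided into at most $s$ such runs. Using only single blocks, we may take $s=n$. If $\rho(c,c')\le R$, then Lemma \ref{lem:structure} allows $s=30\lfloor R\rfloor+1\le31R$.
\end{proof}

\subsection{Two Probability Estimates}\label{app:prob}

\begin{lemma}\label{lem:small}
Let $\Delta$ be a fixed $M\times M$ matrix of robust rank $\rho\ge1$. If the entries of an $M\times d$ matrix $Y$ are independent with densities at most $\psi$, then for every $\theta>0$,
\[
\Pr[\norm{\Delta Y}_\infty\le\theta]\le(2\psi\theta M^2)^{d\rho}.
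\]
\end{lemma}

\begin{proof}
Choose a $\rho\times\rho$ submatrix whose determinant has absolute value at least $M^{-2\rho}$. In one column of $Y$, condition on all entries except the $\rho$ entries that this submatrix multiplies. The event confines these entries to a set of volume at most $(2\theta M^2)^\rho$. The $d$ columns are independent.
\end{proof}

\begin{lemma}\label{lem:gradient}
Let $0<\tau\le1/K$, and let $\cC$ be the union of the sets $\cO(Y,\tau^2)$ over all $Y$ with $\norm{Y-X}_\infty\le\tau$. With probability at least $1-1/K$,
\[
\norm{(A_{c'}-A_c)X}_\infty\le K^4\tau\qquad\text{for all }c,c'\in\cC .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, the quadratic functions $U_c(Y)=M\norm Y^2-Q_c(Y)$ with $c\in\cR$ are convex and satisfy $\norm{\nabla U_c(Y)}_\infty\le6M\norm Y_\infty$. Their maximum $U(Y)=M\norm Y^2-V(Y)$ is convex as well. Put $h=2Md\tau\le1$, let $e_1,\dots,e_{Md}$ be the standard basis of $\R^{M\times d}$, and define
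\[
\Omega=\sum_{i=1}^{Md}\bigl(U(X+he_i)+U(X-he_i)-2U(X)\bigr).
\]
All summands are non-negative. Fix all entries of $X$ but the $i$-th, and let $f$ be $U$ as a function of that entry. It is $12M$-Lipschitz on $[-1,2]$. Therefore
\begin{align*}
&\int_0^1\bigl(f(s+h)+f(s-h)-2f(s)\bigr)\,ds\\
&\qquad=\int_0^h\bigl(f(1+t)-f(1+t-h)-f(t)+f(t-h)\bigr)\,dt\le24Mh^2 .
\end{align*}
So the expectation of $\Omega$ is at most $24\phi M^2dh^2\le K^2h^2$. By Markov's inequality, $\Omega\le K^3h^2$ with probability at least $1-1/K$. Assume this bound.

Let $c_0\in\cO(X,0)$, and let $\ell$ be the affine function tangent to $U_{c_0}$ at $X$. The function $U-\ell$ is convex, non-negative, and zero at $X$. Its values at the $2Md$ points $X\pm he_i$ sum to $\Omega$. Hence $U-\ell\le\Omega$ on their convex hull, which is the $\ell_1$-ball of radius $h$ around $X$.

Now let $c\in\cO(Y,\tau^2)$ with $\norm{Y-X}_\infty\le\tau$, and put $G=U_c-\ell$. Then $G(Y)\ge-\tau^2$. The points $Y\pm\frac h2e_i$ lie in the ball, so $G\le\Omega$ at these points. Since $G$ is convex,
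\[
\norm{\nabla G(Y)}_\infty\le2(\Omega+\tau^2)/h\le4MdK^3\tau+\tau .
\]
Passing from $Y$ to $X$ changes each entry of the gradient by at most $6M\tau$. Thus
\[
2\norm{(A_{c_0}-A_c)X}_\infty=\norm{\nabla G(X)}_\infty\le K^4\tau .
\]
The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stable}}\label{app:stable}

The following proposition is the isolation lemma for configurations.

\begin{proposition}\label{prop:gap}
With probability at least $1-\eps$, the sample $X$ is separated and $\cO(X,K^{-8800\kappa})$ has exactly one element.
\end{proposition}

\begin{proof}
\emph{Case 1: $\kappa=\log_2(2n)$.}
Put $T=\lfloor\log_2n\rfloor+1$, and for $0\le t\le T$ put
\[
\tau_t=K^{-2200(t+1)},\qquad R_t=n/2^t .
\]
Then $R_t\ge1$ for $t<T$, and $R_T<1$. Divide $[0,1)$ into half-open intervals of length $\tau_t$, and let $B_t$ be the product of such intervals that contains $X$. The cubes $B_t$ are nested. Define
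\[
\cC_t=\bigcup_{Y\in B_t}\cO(Y,\tau_t^2).
\]
The set $\cC_t$ depends on $X$ only through $B_t$. By nesting and by \eqref{eq:lip},
\[
\cO(X,\tau_T^2)\subseteq\cC_T\subseteq\dots\subseteq\cC_0\subseteq\cO(X,K^{-26}).
\]
For each $t<T$, consider three bad events.
\begin{enumerate}[(i)]
\itemsep0em
\item The conclusion of Lemma \ref{lem:gradient} fails for $\tau=\tau_{t+1}$.
\item Some entry of $X$ falls into one of the intervals of length $\tau_t$ that has probability less than $\tau_t/K^2$ for this entry.
\item Event (ii) does not occur, $|\cC_t|\le K^{527dR_t}$, and there are $c,c'\in\cC_t$ with
\[
\rho(c,c')>R_{t+1}\qquad\text{and}\qquad\norm{(A_{c'}-A_c)X}_\infty\le K^4\tau_{t+1}.
\]
\end{enumerate}
Event (i) has probability at most $1/K$. Event (ii) has probability at most $Md/K^2\le1/K$.

The first two requirements in (iii) depend only on $B_t$. Condition on a cube $B_t$ that meets them. Then $\cC_t$ is fixed, and the entries of $X$ are independent with densities at most $\phi K^2/\tau_t\le K^3/\tau_t$. Put $s=\lfloor R_{t+1}\rfloor+1$. By Lemma \ref{lem:small}, a pair with $\rho(c,c')\ge s$ satisfies the last inequality of (iii) with probability at most
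\[
(K^9\tau_{t+1}/\tau_t)^{ds}=K^{-2191ds}.
\]
The number of pairs is at most $K^{1054dR_t}\le K^{2108ds}$. So (iii) also has probability at most $1/K$.

By \eqref{eq:separated} and $T\le M$, with probability at least $1-(3T+1)/K\ge1-\eps$ the sample is separated and no bad event occurs. Assume this. We prove by induction that $|\cC_t|\le K^{527dR_t}$ for all $t<T$. For $t=0$ this follows from the first part of Lemma \ref{lem:count}. Suppose that it holds for some $t<T$. Since (i) does not occur, all $c,c'\in\cC_{t+1}$ satisfy $\norm{(A_{c'}-A_c)X}_\infty\le K^4\tau_{t+1}$. Since neither (ii) nor (iii) occurs, it follows that
\[
\rho(c,c')\le R_{t+1}\qquad\text{for all }c,c'\in\cC_{t+1}.
\]
If $t+1<T$, the second part of Lemma \ref{lem:count} completes the induction step. If $t+1=T$, then $\rho(c,c')=0$ for all $c,c'\in\cC_T$, so $\cC_T$ has one element by Lemma \ref{lem:structure}. Finally, $T+1\le2\kappa$ gives $\tau_T^2\ge K^{-8800\kappa}$.

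\medskip\noindent
\emph{Case 2: $\kappa=\lceil N/d\,\rceil$.}
Put $\tau=K^{-8-12\kappa}$ and $\theta=K^4\tau$, so that $(2\phi\theta M^2)^d\le K^{-2-12N}$. We bound the probability that $\norm{\Delta X}_\infty\le\theta$ for some matrix $\Delta=A_{c'}-A_c$ with $c\ne c'$ in $\cR$. A block consists of one interval from each series, so there are at most $M^{2N}$ possible blocks.

Consider first the pairs $c,c'$ for which some position is private in both and lies in blocks $S\neq S'$. By \eqref{eq:row}, the vector $\one_S/|S|-\one_{S'}/|S'|$ is a row of $\Delta$. There are at most $M^{4N}$ such vectors, and each has an entry of absolute value at least $1/M$. These pairs contribute at most $M^{4N}(2\phi\theta M)^d\le K^{-2}$.

For every other pair, each block that belongs to only one of $c$ and $c'$ is switched. By Lemma \ref{lem:switched}, there are at most $6\rho$ such blocks, where $\rho=\rho(c,c')\ge1$. By \eqref{eq:matrix}, these blocks and their signs determine $\Delta$. So at most $(2M^{2N}+1)^{6\rho}\le K^{12N\rho}$ matrices of robust rank $\rho$ arise in this way. By Lemma \ref{lem:small}, these pairs contribute at most $\sum_{\rho\ge1}K^{-2\rho}\le2K^{-2}$.

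Combine these bounds with Lemma \ref{lem:gradient} and \eqref{eq:separated}. With probability at least $1-3/K\ge1-\eps$, the sample is separated and $\cO(X,\tau^2)$ has one element. This suffices, because $\tau^2\ge K^{-40\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Put $g=K^{-8800\kappa}$ and $\Gamma=10^5$. Since $\phi Md/\eps\ge2$, we have $K\le(\phi Md/\eps)^8$, and hence $r\le g/K^3$. Assume the event of Proposition \ref{prop:gap}, and let $\cO(X,g)=\{c\}$.

Let $\norm{Y-X}_\infty\le r$. By \eqref{eq:lip}, every other $c'\in\cR$ satisfies
\[
Q_{c'}(Y)-Q_c(Y)>g-K^2r/2>r .
\]
Thus $\cO(Y,r)=\{c\}$ and $F_Y(z_c(Y))=Q_c(Y)=V(Y)$. Since $X$ is separated, we also have $\norm{y_a-y_b}\ge K^{-11}-2\sqrt d\,r\ge K^{-12}$ for $a\ne b$.

Let $z$ have length at most $n$, or any length if $n=M$, and suppose that $F_Y(z)\le V(Y)+r$. Choose a configuration $c'$ without corners that is optimal at $z$. If one of its blocks had no private position, then by \eqref{eq:saving} its deletion would save at least $K^{-24}/2>r$. This would contradict \eqref{eq:lower}. So $c'$ is reduced and lies in $\cO(Y,r)$, that is, $c'=c$. In particular, $z$ has the same length as $z_c(Y)$. By \eqref{eq:split},
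\[
F_Y(z)-V(Y)=\sum_j|S_j|\,\norm{z_j-z_{c,j}(Y)}^2\ge N\,\norm{z-z_c(Y)}^2 .
\]
This proves (b), and (a) is the case $F_Y(z)=V(Y)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arnaudon2014}
M.~Arnaudon and L.~Miclo.
\newblock Means in complete manifolds: uniqueness and approximation.
\newblock \emph{ESAIM: Probability and Statistics}, 18:185--206, 2014.

\bibitem{Arthur2011}
D.~Arthur, B.~Manthey, and H.~R\"oglin.
\newblock Smoothed analysis of the k-means method.
\newblock \emph{Journal of the ACM}, 58(5), 2011.

\bibitem{Beier2006}
R.~Beier and B.~V\"ocking.
\newblock Typical properties of winners and losers in discrete optimization.
\newblock \emph{SIAM Journal on Computing}, 35(4):855--881, 2006.

\bibitem{Brill2019}
M.~Brill, T.~Fluschnik, V.~Froese, B.~Jain, R.~Niedermeier, and D.~Schultz.
\newblock Exact mean computation in dynamic time warping spaces.
\newblock \emph{Data Mining and Knowledge Discovery}, 33:252--291, 2019. arXiv:1710.08937.

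\bibitem{Bruning2024}
F.~Br\"uning, A.~Driemel, A.~Erg\"ur, and H.~R\"oglin.
\newblock On the number of iterations of the DBA algorithm.
\newblock arXiv:2401.05841, 2024.

\bibitem{Buchin2021}
M.~Buchin, A.~Driemel, K.~van Greevenbroek, I.~Psarros, and D.~Rohde.
\newblock Approximating length-restricted means under dynamic time warping.
\newblock arXiv:2112.00408, 2021.

\bibitem{Bulteau2020}
L.~Bulteau, V.~Froese, and R.~Niedermeier.
\newblock Tight hardness results for consensus problems on circular strings and time series.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 34(3):1854--1883, 2020.

\bibitem{Etscheid2017}
M.~Etscheid and H.~R\"oglin.
\newblock Smoothed analysis of local search for the maximum-cut problem.
\newblock \emph{ACM Transactions on Algorithms}, 13(2), 2017.

\bibitem{Fenner2016}
S.~Fenner, R.~Gurjar, and T.~Thierauf.
\newblock Bipartite perfect matching is in quasi-NC.
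\newblock \emph{ACM Symposium on Theory of Computing}, 2016.

\bibitem{Jain2016}
B.~Jain and D.~Schultz.
\newblock On the existence of a sample mean in dynamic time warping spaces.
\newblock arXiv:1610.04460, 2016.

\bibitem{Jain2017}
B.~Jain and D.~Schultz.
\newblock Optimal warping paths are unique for almost every pair of time series.
\newblock arXiv:1705.05681, 2017.

\bibitem{Mulmuley1987}
K.~Mulmuley, U.~Vazirani, and V.~Vazirani.
\newblock Matching is as easy as matrix inversion.
\newblock \emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem{Petitjean2011}
F.~Petitjean, A.~Ketterlin, and P.~Gancarski.
\newblock A global averaging method for dynamic time warping, with applications to clustering.
\newblock \emph{Pattern Recognition}, 44(3):678--693, 2011.

\bibitem{Sakoe1978}
H.~Sakoe and S.~Chiba.
\newblock Dynamic programming algorithm optimization for spoken word recognition.
\newblock \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 26(1):43--49, 1978.

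\bibitem{Schultz2018}
D.~Schultz and B.~Jain.
\newblock Nonsmooth analysis and subgradient methods for averaging in dynamic time warping spaces.
\newblock \emph{Pattern Recognition}, 74:340--358, 2018.

\end{thebibliography}

\end{document}
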